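\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{\LARGE\bf Unbiased Extremum Seeking Through a Diffusion PDE:\\
A Sharp Criterion for Prescribed Time and a Sharp Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast an unknown map of $n\ge2$ variables with positive
definite Hessian can be minimized through a diffusion PDE of known length
$D$, from noise-free measurements. Consider the class of maps whose Hessian
has modulus of continuity $\varpi$ near the optimum, and let the plant start
at rest. The optimum can be reached exactly, in prescribed time and with a
bounded input, if and only if
$\int_0 dr/\big(r\log(1/r)\log(1/\varpi(r))\big)<\infty$.
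The design is global and measures only the cost. For H\"older Hessians and
known a priori bounds, it can be modified to allow an unknown, unmeasured
initial profile. When the integral diverges, almost every map of a random
family prevents any given controller, randomized or not, from ever touching
the optimum. When only bounds on the condition number and on the initial
distance are available, the best error with bounded actuation is
$\exp(-\exp(\exp((\lambda^*+o(1))t)))$, where $\lambda^*=4/((n-1)D^2)$.
\end{abstract}

\section{Introduction}
Extremum seeking (ES) locates the optimum of an unknown map by perturbing its
argument and observing its value. In thermal and chemical processes the
perturbation must first cross a medium governed by a partial differential
equation (PDE). Diffusion was compensated in \cite{feiling}, and the theory
that followed is covered in \cite{book,survey}. Most of these designs end in
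an oscillation around the optimum.

Yilmaz, Diagne and Krstic \cite{source} removed this bias by letting the
perturbation decay. Their diffusion design treats scalar quadratic maps, uses
feedback of the argument of the map, and converges locally at an exponential
rate $\lambda<\pi^2/(4D^2)$. Without actuator dynamics much faster seeking is
known: practical convergence in fixed time \cite{poveda}, and local unbiased
convergence in prescribed time \cite{upt}. Prescribed-time ES through delays
and PDEs was introduced in \cite{chirp}. As noted in \cite{upt}, those designs
reach a neighborhood of the optimum and need unbounded inputs. Later work
gives bounded gains for delayed scalar maps, with prescribed-time convergence
of the average system \cite{espitia}, handles unknown time-varying delays
\cite{jbara}, and obtains local practical stability of a diffusion system
without its model \cite{guay}. These results leave open whether a bounded
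input can reach the exact optimum through diffusion in finite time, and which
rates are beyond every controller.

The decaying perturbation of \cite{source} suggests the mechanism. A bounded
input needs a time of about $D^2/(4L)$ to produce an effect of size $e^{-L}$
at the far boundary. Diffusion thus acts as a delay that shortens as the
search improves. Suppose that the Hessian varies by $e^{-\Lambda(L)}$ over
distances $e^{-L}$. During one such delay, probing can raise $L$ by about
$\Lambda(L)+(\log L)/(n-1)$. The first term is the gain of a Newton step. The
second arises because the probing curve can turn about $L$ times. This
heuristic predicts a total time
\begin{equation*}
\frac{D^2}{4}\int\frac{dL}{L\big(\Lambda(L)+(\log L)/(n-1)\big)},
\end{equation*}
which just barely diverges when $\Lambda$ is bounded.

We prove two sharp forms of this prediction for $n\ge2$ and a plant starting
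at rest. First, prescribed-time unbiased ES with a bounded input is possible
on a smoothness class exactly when the integral converges
(Theorems~\ref{thm:pt} and~\ref{thm:lower}). Second, on strongly convex maps
with known bounds on the condition number and the initial distance, the
optimal convergence under bounded actuation is triple exponential, with
exponent exactly $4/((n-1)D^2)$ (Theorems~\ref{thm:lower}
and~\ref{thm:fast}). For H\"older Hessians and known a priori bounds, we also
reach the optimum in prescribed time from an unknown initial profile, using
the cost alone (Theorem~\ref{thm:output}). All results assume exact
measurements and a known $D$.

Several tools are borrowed. We use flatness-based motion planning
\cite{laroche,martin}, and we drive a plant by a numerical optimizer as in
\cite{teel}. The balance between a control cost $e^{C/\tau}$ and a faster
decay over shrinking stages comes from \cite{lr}; see \cite{coron} for
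finite-time feedback. The exponent $D^2/(4\tau)$ is familiar from lower bounds
on the cost of null controls \cite{miller}. Hiding a minimizer from a local
oracle goes back to \cite{ny}, and our fastest perturbation is a
superoscillation in the sense of \cite{berry}.

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:pt}
and~\ref{sec:output} give the prescribed-time designs. Section~\ref{sec:lower}
proves the lower bounds, and Section~\ref{sec:fast} attains the speed limit.
The lemmas are proved in the Appendix.

\textit{Notation:} $|\cdot|$ is the Euclidean or the induced matrix norm, and
$\|\cdot\|$ is the norm of $L_2(0,D)$. The letter $C$ and the
$O(\cdot)$ notation stand for constants that may depend on the data fixed in a
statement, but not on time or on a stage index. Design parameters are local to
their section.

\section{Problem Statement}\label{sec:problem}
We take $n$ copies of the actuator of \cite{source}:
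\begin{align}
\dot\theta(t)&=\partial_x\alpha(0,t), &
\partial_t\alpha&=\partial_{xx}\alpha, \label{plant1}\\
\alpha(0,t)&=0, & \partial_x\alpha(D,t)&=u(t), \label{plant2}
\end{align}
where $x\in(0,D)$ and $\theta,\alpha,u$ take values in $\R^n$. The measured
cost is $y(t)=Q(\theta(t))$. We write $\Theta(t)=\int_0^tu(s)ds$. The plant is
\emph{at rest at} $p$ when $\alpha=0$ and $\theta=p$.

\begin{assumption}\label{ass}
The map $Q:\R^n\to\R$ is $C^2$, its Hessian is positive definite everywhere,
and it has a minimizer $\theta^*$, with value $y^*$.
\end{assumption}

A \emph{modulus} is a nondecreasing function $\varpi:(0,1]\to(0,1/e]$ such
that $\varpi(0^+)=0$ and $\varpi(r)/r$ is nonincreasing. Equivalently,
\begin{equation*}
\Lambda(L)=\log\big(1/\varpi(e^{-L})\big),\qquad L\ge0,
\end{equation*}
is at least $1$, nondecreasing, unbounded and $1$-Lipschitz. The class
$\mathcal Q_\varpi$ consists of the maps that satisfy Assumption~\ref{ass} and
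\begin{equation*}
|\nabla^2Q(p)-\nabla^2Q(p')|\le C\varpi(|p-p'|)
\end{equation*}
near $\theta^*$. The constant and the neighborhood may depend on $Q$. The
criterion of this paper is
\begin{equation}
\int_1^\infty\frac{dL}{L\Lambda(L)}<\infty. \label{crit}
\end{equation}
It holds for H\"older moduli, and therefore covers $C^3$ maps. It fails for
$\varpi(r)\asymp(\log(1/r))^{-q}$, whatever $q>0$. For
$\varpi(r)\asymp\exp(-(\log\log(1/r))^q)$ it holds exactly when $q>1$.

Given the initial state, a \emph{controller} on a class of maps assigns an
input $u\in L_{1,\rm loc}([0,\infty))$ to each map and each value of a random
seed, measurably in both. We require only the following property. If $Q'$
agrees with $Q$ on a neighborhood of the path $\theta([0,t])$ produced under
$Q$, then the two inputs agree on $[0,t]$ for the same seed. This includes all
well-posed causal feedbacks of $y$, $\theta$, $\alpha$, and even of the
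derivatives of $Q$ at $\theta$.

We say that the closed loop \emph{settles by time} $T$ if $u$ is bounded and
\begin{equation*}
\theta(t)=\theta^*,\quad \alpha(\cdot,t)=0,\quad u(t)=0\qquad(t\ge T).
\end{equation*}
There is no loss in taking $T\le1$.

\section{Prescribed-Time Unbiased ES}\label{sec:pt}
\subsection{Perturbation signal and gradient/Hessian estimates}
To make $\theta$ follow a smooth reference $z$, we use the series of
\cite{laroche},
\begin{equation}
\alpha_z(x,t)=\sum_{m\ge0}\frac{x^{2m+1}z^{(m+1)}(t)}{(2m+1)!},
\label{flat}
\end{equation}
and the input $u_z(t)=\partial_x\alpha_z(D,t)$. We measure a reference by
\begin{equation*}
[z](t)=\sum_{m\ge0}\frac{(2D)^{2m}|z^{(m)}(t)|}{(2m)!}.
\end{equation*}

\begin{lemma}\label{lem:flat}
(a) If $[z]$ is locally bounded, then $(\theta,\alpha,u)=(z,\alpha_z,u_z)$
solves \eqref{plant1}--\eqref{plant2}, and
$|\partial_x\alpha_z(x,t)|\le C[z-p](t)$ for every constant $p$.

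(b) We have $[z_1z_2]\le[z_1][z_2]$ and
$[e^{\ii\omega t}]\le e^{2D\sqrt{|\omega|}}$. If $z$ is holomorphic and
$|z|\le h$ in the disk of radius $\rho$ about $t$, then
$[z](t)\le he^{4D^2/\rho}$.

(c) For $0<\tau\le1$ there is a smooth probability density $\varphi_\tau$,
supported in $[0,\tau]$, whose Fourier transform is bounded in modulus by
$e^{C/\tau-3D\sqrt{|\omega|}}$. The ramp
$\psi_\tau(t)=\int_{-\infty}^t\varphi_\tau$ satisfies
$[\psi_\tau]\le e^{C/\tau}$.

The constants depend only on $D$.
\end{lemma}

The reference $p+(p'-p)\psi_\tau$ takes the plant from rest at $p$ to rest at
$p'$ in time $\tau$. We call this a \emph{move}. During a move,
\begin{equation}
|u(t)|\le\max_x|\partial_x\alpha(x,t)|\le|p'-p|\,e^{C/\tau}. \label{move}
\end{equation}

Let $\Xi=\{0,\ \pm e_i,\ e_i+e_j\ (i<j)\}$, where the $e_i$ are the coordinate
vectors. From readings $Y_\xi$ of $Q(p+h\xi)$, $\xi\in\Xi$, we form
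\begin{align*}
G_i&=(Y_{e_i}-Y_{-e_i})/(2h),\\
\hat H_{ii}&=(Y_{e_i}-2Y_0+Y_{-e_i})/h^2,\\
\hat H_{ij}&=(Y_{e_i+e_j}-Y_{e_i}-Y_{e_j}+Y_0)/h^2\quad(i\ne j).
\end{align*}
The \emph{Newton increment} is $d=-\hat H^{-1}G$ if $\hat H$ is positive
definite, and $d=0$ otherwise.

\begin{lemma}\label{lem:newton}
Let $Q\in\mathcal Q_\varpi$, $E=\max\{|p-\theta^*|,h\}$, and
$|Y_\xi-Q(p+h\xi)|\le wh^2$. If $E$ and $w$ are small enough, then
\begin{equation*}
|p+d-\theta^*|\le CE(\varpi(E)+w).
\end{equation*}
The constants depend on $Q$ only through the neighborhood and the constant in
the definition of $\mathcal Q_\varpi$, and the Hessian bounds there.
\end{lemma}

\subsection{Parameter estimator design}
Assume \eqref{crit}. The perturbation amplitudes $h_k=e^{-b_k}$ are fixed in
advance by
\begin{equation*}
b_1=1,\qquad b_{k+1}=b_k+\Lambda(b_k)/4.
\end{equation*}
Since $\Lambda(b_{k+1})\le\frac54\Lambda(b_k)$, the part of the integral
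\eqref{crit} over $[b_k,b_{k+1}]$ is at least $1/(5b_{k+1})$. Hence
$\sum1/b_k<\infty$, and we can choose stage lengths with
\begin{equation}
\textstyle\sum_k\tau_k=T,\qquad \tau_kb_k\to\infty. \label{sched}
\end{equation}
One choice is $\tau_k$ proportional to
$b_k^{-1}(\sum_{j\ge k}b_j^{-1})^{-1/2}$.

Stage $k$ starts at rest at $\hat\theta_k$ and consists of $|\Xi|+3$ moves of
equal duration. The plant first visits the points $\hat\theta_k+h_k\xi$, which
yields a Newton increment $d_k$. It then visits $\hat\theta_k+d_k$ and
$\hat\theta_k+d_k/k$. Finally it moves to $\hat\theta_{k+1}$, a point of least
measured cost in
\begin{equation}
\{\hat\theta_k,\ \hat\theta_k+d_k,\ \hat\theta_k+d_k/k\}. \label{update}
\end{equation}
We set $u=0$ for $t\ge T$.

\subsection{Convergence analysis}
\begin{theorem}\label{thm:pt}
Let $n\ge1$ and let $\varpi$ satisfy \eqref{crit}. The design above depends
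only on $n,D,T,\varpi$ and measures only $y$. It settles by time $T$ for every
$Q\in\mathcal Q_\varpi$ and from rest at every point, with an input bound that
depends on $Q$, $T$ and that point. If $\theta$ is measured too, then a
preliminary phase gives the same conclusion for every initial profile in
$L_2$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Global convergence of the estimates.}
By \eqref{update}, $Q(\hat\theta_k)$ is nonincreasing. The estimates therefore
stay in a sublevel set, which is compact by Assumption~\ref{ass}. On a compact
convex neighborhood of this set, $\nabla^2Q$ is uniformly continuous and
uniformly positive definite. Thus $G=\nabla Q(\hat\theta_k)+o(1)$ and
$\hat H=\nabla^2Q(\hat\theta_k)+o(1)$ at stage $k$, and $d_k$ is bounded.

Suppose that $\lim Q(\hat\theta_k)>y^*$. Then $|\nabla Q(\hat\theta_k)|$ is
bounded away from zero, so $\nabla Q(\hat\theta_k)\cdot d_k\le-c<0$ for large
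$k$. The third point in \eqref{update} gives
\begin{equation*}
Q(\hat\theta_{k+1})\le Q(\hat\theta_k)-c/k+O(k^{-2}),
\end{equation*}
which contradicts $Q\ge y^*$. Hence $\hat\theta_k\to\theta^*$.

\textbf{Step 2: The error overtakes the perturbation.}
Let $E_k=\max\{|\hat\theta_k-\theta^*|,h_k\}$. Near $\theta^*$, $Q(p)-y^*$ is
comparable to $|p-\theta^*|^2$. The second point in \eqref{update} and
Lemma~\ref{lem:newton} give, for small $E_k$,
\begin{equation*}
|\hat\theta_{k+1}-\theta^*|\le C|\hat\theta_k+d_k-\theta^*|
\le CE_k\varpi(E_k).
\end{equation*}
We have $b_{j+2}-b_j\le\frac9{16}\Lambda(b_j)$ and $\Lambda(b_j)\to\infty$.
Hence there is $j_0$ such that $E_k\le h_j$ with $j_0\le j\le k$ implies
\begin{equation*}
|\hat\theta_{k+1}-\theta^*|\le Ce^{-b_j-\Lambda(b_j)}\le h_{j+2},
\end{equation*}
and so $E_{k+1}\le h_{\min\{j+2,k+1\}}$. By Step 1, $E_k\le h_{j_0}$ for some
$k$. From then on the lag $k-j$ drops by one at each stage until it vanishes.
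Therefore $E_k=h_k$ for all large $k$.

\textbf{Step 3: Boundedness of the input and settling.}
For large $k$, all moves of stage $k$ have length $O(h_k)$. By \eqref{move}
and \eqref{sched}, during that stage
\begin{equation*}
|u|\le\max_x|\partial_x\alpha|\le Ce^{-b_k+C/\tau_k}\to0.
\end{equation*}
Thus $u$ is bounded, and $(\theta,\alpha)\to(\theta^*,0)$ as $t\uparrow T$.
With $u=0$ the plant remains there.

\textbf{Step 4: Nonzero initial profile.}
Let $\mu_j=\pi^2(2j-1)^2/(4D^2)$ and
$\alpha(x,0)=\sum_ja_j\sin(\sqrt{\mu_j}x)$. Under $u=0$, the signal $\theta$
equals
\begin{equation}
f(t)=\theta(0)+\sum_{j\ge1}\frac{a_j}{\sqrt{\mu_j}}\big(1-e^{-\mu_jt}\big).
\label{free}
\end{equation}
By the Cauchy--Schwarz inequality, $f$ is holomorphic in $\operatorname{Re}t>0$
and satisfies $|f-\theta(0)|\le C\|\alpha(\cdot,0)\|$ there. Applying
\eqref{flat} mode by mode shows that the free profile is $\alpha_f$ for $t>0$.

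Apply $u=0$ on $[0,T/4]$. By analyticity, the record of $\theta$ determines
$f$. As in \cite{martin}, the reference $(1-\psi_{T/4}(t-T/4))f(t)$ then brings
the plant to rest at time $T/2$, with a bounded input by
Lemma~\ref{lem:flat}. Run the design in the remaining time.
\end{proof}

For $n=1$, condition \eqref{crit} is unnecessary. Starting from rest, sweep
$[\theta(0)-k,\theta(0)+k]$ in time $2^{-k-1}T$, for $k=1,2,\dots$. After
finitely many sweeps the least reading occurs at an interior point. That point
is $\theta^*$, and one more move reaches it.

\section{Prescribed-Time Unbiased ES with Unknown Initial Profile}
\label{sec:output}
We now suppose that neither $\theta$ nor $\alpha$ is measured. The controller
knows $R\ge1$ and $a\in(0,1]$ such that, for all $p,p'$,
\begin{equation}
\begin{gathered}
R^{-1}I\preceq\nabla^2Q(p)\preceq RI,\\
|\nabla^2Q(p)-\nabla^2Q(p')|\le R|p-p'|^a,\\
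|\theta(0)-\theta^*|+\|\alpha(\cdot,0)\|\le R.
\end{gathered}\label{prior}
\end{equation}
We apply $u=u_z$ for a reference $z$ that vanishes near $t=0$. With $f$ from
\eqref{free} and $F=\theta^*-f$, linearity gives
\begin{equation}
\theta-\theta^*=z-F,\qquad \alpha=\alpha_\theta\qquad(t>0). \label{errF}
\end{equation}
The unknown function $F$ is holomorphic in $\operatorname{Re}t>0$, with a known
bound. We learn it near $T$ by polynomials $\hat F_k$ of growing degree.

\subsection{Perturbation signal}
Fix a polynomial curve $P:\R\to\R^n$ with $\Xi\subset P([-1,1])$, and let $q$
be its degree. Set
\begin{align*}
\beta&=\min\{a,1/(2q)\}, & \eta&=\beta/(4\log(72e/\beta)),\\
L_k&=L_0(1+\beta/2)^k, & \rho_k&=\rho_0(1-\beta/4)^k,\\
h_k&=e^{-L_k}, & N_k&=\lceil\eta L_k\rceil,
\end{align*}
with $L_0$ large and $\rho_0$ small. Note that $L_k\rho_k\to\infty$.

Stage $k\ge0$ is the interval $[T-\rho_k,T-\rho_{k+1}]$. Each of its thirds has
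length $\tau_k=\beta\rho_k/12$. Divide the middle third into $N_k$ equal parts,
with midpoints $s_1,\dots,s_{N_k}$, and define
\begin{equation*}
S_k(t)=h_kP\big(h_k^{-\beta}\sin(\omega_k(t-s_1))\big),\quad
\omega_k=\pi N_k/\tau_k.
\end{equation*}
Within time $h_k^\beta\tau_k/(2N_k)$ of each $s_i$, this signal takes every
value $h_k\xi$, $\xi\in\Xi$, at known instants.

\subsection{Parameter estimator design}
Let $z=0$ until $T-2\rho_0$. On $[T-2\rho_0,T-\rho_0]$, let $z$ visit by ramps
a finite $\rho_0$-net of a ball known to contain $F(T)$. It ends at the net
point with the least reading, which is the constant $\hat F_0$.

On the three thirds of stage $k$, the reference is
\begin{equation}
\hat F_k+\psi S_k,\quad \hat F_k+S_k,\quad
(1-\psi)(\hat F_k+S_k)+\psi\hat F_{k+1}, \label{thirds}
\end{equation}
respectively, where $\psi$ is $\psi_{\tau_k}$ shifted to the third in
question. The readings taken near $s_i$ when $S_k=h_k\xi$ give a Newton
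increment $d_i$. The new estimate is the polynomial of degree less than $N_k$
with
\begin{equation*}
\hat F_{k+1}(s_i)=\hat F_k(s_i)+d_i,\qquad i=1,\dots,N_k.
\end{equation*}
We set $u=0$ for $t\ge T$.

\subsection{Convergence analysis}
\begin{theorem}\label{thm:output}
There are $L_0$ and $\rho_0$, depending only on $n,D,T,R,a$, such that this
design, which measures only $y$, settles by time $T$ for all $C^2$ maps and
initial states satisfying \eqref{prior}. The input bound is uniform over these
data.
\end{theorem}

\begin{proof}
We show by induction that
\begin{equation}
|\hat F_k-F|\le h_k\ \text{ on }\
\Delta_k=\{t\in\mathbb C:|t-T|\le2\rho_k\}. \label{inv}
\end{equation}
We require $\rho_0\le Te^{-2/\eta}/12$. The constants in Steps 1--3 do not
depend on $L_0$ or $\rho_0$.

\textbf{Step 1: Accuracy at the nodes.}
Assume \eqref{inv}, and write $h=h_k$, $N=N_k$. Cauchy's estimate gives
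$|(\hat F_k-F)'|\le h/\rho_k$ on the stage. Put
$p=\theta^*+(\hat F_k-F)(s_i)$. By \eqref{errF}, the readings near $s_i$ are
taken within $h^{1+\beta}$ of the points $p+h\xi$. Since $|\nabla Q|\le Ch$
there, they differ from $Q(p+h\xi)$ by at most $Ch^{2+\beta}$. For large
$L_0$, Lemma~\ref{lem:newton} yields
\begin{equation*}
|\hat F_{k+1}(s_i)-F(s_i)|=|p+d_i-\theta^*|\le Ch^{1+\beta}.
\end{equation*}

\textbf{Step 2: Extrapolation.}
On $\Delta_k$ we have $|t-s_i|\le3\rho_k$. The moduli of the Lagrange basis
polynomials therefore sum to at most
\begin{equation*}
\sum_{i=1}^N\frac{(3\rho_kN/\tau_k)^{N-1}}{(i-1)!\,(N-i)!}
\le\Big(\frac{72e}{\beta}\Big)^N\le Ch^{-\beta/4}.
\end{equation*}
By Hermite's remainder formula on the circle $|\zeta-T|=T/2$, the interpolant
of the exact values $F(s_i)$ differs from $F$ on $\Delta_k$ by at most
$C(12\rho_0/T)^N\le Ch^2$. Hence
$|\hat F_{k+1}-F|\le Ch^{1+3\beta/4}$ on $\Delta_k$. We fix $L_0$ so large that
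this is at most $h^{1+\beta/2}=h_{k+1}$.

\textbf{Step 3: Initialization.}
The function $F$ varies by $O(\rho_0)$ on $\Delta_0$, so some net point has a
reading $y\le y^*+C\rho_0^2$. Strong convexity then gives
$|\hat F_0-F|\le C\rho_0$ on $\Delta_0$. We fix $\rho_0$ with
$C\rho_0\le h_0$, and \eqref{inv} follows for all $k$.

\textbf{Step 4: Convergence to the extremum.}
By \eqref{inv} and Lemma~\ref{lem:flat}(b), both $[\hat F_k-F]$ and
$[\hat F_{k+1}-F]$ are at most $h_ke^{C/\rho_k}$ on stage $k$. The signal $S_k$
is a trigonometric polynomial with frequencies at most
$q\omega_k=O(L_k/\rho_k)$. The moduli of its coefficients sum to at most
$Ch_k^{1-q\beta}\le Ch_k^{1/2}$. From \eqref{errF} and \eqref{thirds},
\begin{equation*}
[\theta-\theta^*]\le
\exp\big(-L_k/2+C/\rho_k+C\sqrt{L_k/\rho_k}\big).
\end{equation*}
This tends to zero because $L_k\rho_k\to\infty$. By Lemma~\ref{lem:flat}(a),
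$\theta-\theta^*$, $\alpha$ and $u$ tend to zero as $t\uparrow T$, uniformly
over the data.
\end{proof}

\section{Limits of ES Through Diffusion}\label{sec:lower}
From here on $n\ge2$, the plant starts at rest at the origin, and
\begin{equation*}
\lambda^*=\frac{4}{(n-1)D^2}.
\end{equation*}

\subsection{Response of the actuator}
The Laplace transform of \eqref{plant1}--\eqref{plant2} gives
$\theta=g*\Theta$, where $g$ has transform $1/\cosh(D\sqrt s)$.

\begin{lemma}\label{lem:kernel}
The kernel $g$ is a smooth probability density on $\R$, supported in
$[0,\infty)$, with finite mean. With $B=2\pi^2/D^2$,
\begin{equation*}
\int_0^\tau g\le2e^{-D^2/(4\tau)},\qquad
\int_\R|g^{(k)}|\le B^k(k!)^2.
\end{equation*}
\end{lemma}

In particular, $|\Theta-\theta|\le C\sup|u|$. Thus $\Theta$ is bounded whenever
a bounded input makes $\theta$ converge.

\subsection{A random family of maps}
Fix a modulus $\varpi$ and $\varepsilon\in(0,1)$. Let $\mathcal K$ be the class
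of maps in $\mathcal Q_\varpi$ with $|\theta^*|\le\varepsilon$ and
$|\nabla^2Q-I|\le\varepsilon$ everywhere. For $j\ge0$ put
\begin{equation*}
r_j=4^{-j},\qquad\rho_j=\varepsilon'r_j\varpi(r_j),
\end{equation*}
where $\varepsilon'\le1/8$ is small. Let the $v_j$ be independent, and uniform
in the balls $|v|\le\rho_j$. Put $c_0=0$ and $c_{j+1}=c_j+v_j$. Let
$\mathcal B_j$ be the closed ball with center $c_j$ and radius $r_j$. Then
$\mathcal B_{j+1}$ lies within $3r_j/8$ of $c_j$.

Take a smooth $\chi$, supported in the open unit ball and equal to $1$ on the
ball of radius $1/2$. Define
\begin{equation}
Q_J(p)=\frac{|p|^2}{2}-\sum_{j<J}\chi\Big(\frac{p-c_j}{r_j}\Big)
v_j\cdot(p-c_j) \label{randQ}
\end{equation}
and $Q=Q_\infty$.

The series converges in $C^1$. The Hessian of its $j$th term is supported in
the annulus $r_j/2\le|p-c_j|\le r_j$, and these annuli are disjoint. This
Hessian has size $O(\varepsilon'\varpi(r_j))$, so the series converges in
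$C^2$. For $|p-p'|\le1$, its values at $p$ and $p'$ differ by at most
\begin{equation*}
C\varepsilon'\varpi(r_j)\min\{1,|p-p'|/r_j\}
\le C\varepsilon'\varpi(|p-p'|).
\end{equation*}
At most two annuli contain $p$ or $p'$. Finally, $\nabla Q_J(c_J)=0$, where
$c_\infty=\sum v_j$. Hence, for small $\varepsilon'$, every $Q_J$ with
$J\le\infty$ belongs to $\mathcal K$, and $Q$ has the minimizer
$\theta^*=c_\infty\in\bigcap_j\mathcal B_j$.

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $n\ge2$, let the plant start at rest at the origin, and let $Q$ be the
random map \eqref{randQ}. For every controller on $\mathcal K$ whose seed is
independent of $Q$, the following hold almost surely.

(a) If \eqref{crit} fails, then $\theta(t)\ne\theta^*$ for all $t\ge0$.

(b) If $\Lambda(L)=o(\log L)$ and $\Theta$ is bounded, then for every
$\lambda>\lambda^*$ and all large $t$,
\begin{equation*}
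|\theta(t)-\theta^*|\ge\exp(-\exp(\exp(\lambda t))).
\end{equation*}
\end{theorem}

\begin{proof}
\textbf{Step 1: Information before each entry.}
Let $\sigma_j\in[0,\infty]$ be the first time at which
$\theta\in\mathcal B_j$. Let $\mathcal F_j$ be generated by the seed and
$v_0,\dots,v_{j-1}$. The maps $Q$ and $Q_j$ agree outside $\mathcal B_j$, so
their closed loops agree until $\mathcal B_j$ is entered. Thus $\sigma_j$ and
the path
\begin{equation*}
\gamma=g*(\Theta\mathbf 1_{[0,\sigma_j]})
\end{equation*}
are $\mathcal F_j$-measurable.

\textbf{Step 2: A quick further entry is unlikely.}
Fix $U\in\mathbb N$ and $j'>j$ with $\delta:=r_{j'}\le\rho_j$. Put
$L=\log(1/\delta)$ and $\tau=D^2/(4L)$. Let $A$ be the event that
$\sigma_{j'}\le\sigma_j+\tau<\infty$ and $|\Theta|\le U$ on $[0,\sigma_{j'}]$.
We claim that
\begin{equation}
\Pr(A)\le C_UL(\delta/\rho_j)^{n-1}. \label{hit}
\end{equation}

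Condition on $\mathcal F_j$. We may assume that $\sigma_j<\infty$ and
$|\Theta|\le U$ on $[0,\sigma_j]$. On $A$, Lemma~\ref{lem:kernel} gives
\begin{equation*}
|\theta(\sigma_{j'})-\gamma(\sigma_{j'})|\le U\int_0^\tau g\le2U\delta.
\end{equation*}
Let $k=\lceil L\rceil$. Since $|\gamma^{(k)}|\le UB^k(k!)^2$, on any interval
of length $1/(eBk)$ the path $\gamma$ is within $Ue^{-k}\le U\delta$ of a
Taylor polynomial of degree less than $k$. Since $k\tau=O(1)$, a bounded number
of such intervals covers $[\sigma_j,\sigma_j+\tau]$. On $A$, the point $c_{j'}$
is therefore within $(3U+1)\delta$ of one of $O(1)$ polynomial arcs determined
by $\mathcal F_j$.

As $|c_{j'}-c_j|\le2\rho_j$, only the parts of these arcs in a cube of side
$C_U\rho_j$ about $c_j$ matter. Cut this cube into cells of side at most
$\delta$, using at most $C_U\rho_j/\delta$ coordinate hyperplanes, its faces
included. An arc either lies in a given hyperplane or meets it at fewer than
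$k$ parameter values. Between consecutive such values it stays in one closed
cell or outside the cube. So $C_Uk\rho_j/\delta$ cells cover the relevant parts
of the arcs, and on $A$ the point $c_{j'}$ lies in an
$\mathcal F_j$-measurable set of volume at most $C_Uk\rho_j\delta^{n-1}$.

Given $\mathcal F_j$, the point $c_{j'}$ is the sum of $v_j$ and an independent
vector. Its density is thus at most $C\rho_j^{-n}$, which proves \eqref{hit}.

\textbf{Step 3: Summation of the waiting times.}
For $L\ge e$ define the increasing function
\begin{equation*}
\Gamma(L)=\Lambda(L)+\frac{\log L+\log\log L}{n-1}+\log\frac1{\varepsilon'}.
\end{equation*}
Let $j_1=2$ and $L_i=j_i\log4$, where $j_{i+1}$ is the least integer with
$L_{i+1}\ge L_i+\Gamma(L_i)$. Then $L_{i+1}\le CL_i$, because $\Lambda$ is
Lipschitz. Also $L_i\ge i$, and hence $L_i\ge c\,i\log i$ for some $c>0$.

Let $A_i$ be the event of Step 2 for the pair $(j_i,j_{i+1})$, and let
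$\tau_i=D^2/(4L_{i+1})$. The choice of $\Gamma$ gives
\begin{equation*}
(r_{j_{i+1}}/\rho_{j_i})^{n-1}\le1/(L_i\log L_i),
\end{equation*}
so $\Pr(A_i)\le C_U/\log L_i$. Since $\sum_{i\ge2}1/(i\log^2i)$ converges,
$Z_U=\sum_i\tau_i\mathbf 1_{A_i}$ has finite mean. Almost surely,
$Z_U<\infty$ for every $U\in\mathbb N$.

Suppose that $\sigma_{j_I}\le t$ and $|\Theta|\le U$ on $[0,t]$. For each
$i<I$, either $A_i$ occurs or $\sigma_{j_{i+1}}-\sigma_{j_i}>\tau_i$. Hence
\begin{equation}
t\ge\sum_{i<I}\tau_i-Z_U. \label{time}
\end{equation}
Moreover, $L_{i+1}-L_i\le\Gamma(L_i)+\log4$ implies
\begin{equation}
\tau_i\ge\frac{D^2}{4}\frac{L_i}{L_{i+1}}
\int_{L_i}^{L_{i+1}}\frac{dL}{L(\Gamma(L)+\log4)}. \label{tauint}
\end{equation}

\textbf{Step 4: The extremum is never reached.}
Suppose that $\sum\tau_i<\infty$. By \eqref{tauint} and the substitution
$s=\log L$, the decreasing function $1/(\Lambda(e^s)+s)$ is integrable at
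infinity, and is therefore $o(1/s)$. Then $\Lambda(e^s)\ge s$ for large $s$, so
$1/\Lambda(e^s)$ is integrable as well. This is \eqref{crit}.

Under the hypothesis of (a), we thus have $\sum\tau_i=\infty$. If
$\theta(t)=\theta^*$, then $\sigma_{j_I}\le t$ for all $I$. Since $\Theta$ is
bounded on $[0,t]$, this contradicts \eqref{time}.

\textbf{Step 5: The speed limit.}
Under the hypothesis of (b), $\Gamma(L)\sim(\log L)/(n-1)$ and
$L_{i+1}/L_i\to1$. By \eqref{tauint},
\begin{equation*}
\sum_{i<I}\tau_i\ge(1-o(1))\frac{\log\log L_I}{\lambda^*}.
\end{equation*}
Suppose that the bound in (b) fails at a large time $t$. Let $I$ be the largest
index with $L_I+\log2\le\exp(\exp(\lambda t))$. Then
$|\theta(t)-\theta^*|\le r_{j_I}/2$, so $\theta(t)\in\mathcal B_{j_I}$. Also
$\log\log L_I=(1-o(1))\lambda t$. Now \eqref{time} gives
$t\ge(1-o(1))\lambda t/\lambda^*-Z_U$, which is false for large $t$.
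\end{proof}

Theorems~\ref{thm:pt} and~\ref{thm:lower}(a) show that, for $n\ge2$, condition
\eqref{crit} is necessary and sufficient for one controller to settle in finite
time, from rest, on all of $\mathcal Q_\varpi$.

\section{Unbiased ES at the Speed Limit}\label{sec:fast}
To attain $\lambda^*$, the controller must react within $(1+o(1))D^2/(4L)$ and
trace a curve with $L^{1-o(1)}$ turns after each reaction. We achieve both by
prescribing $\theta$ only on very short time windows, and by not returning to
rest between them.

\subsection{Perturbation signal}
The bound in Lemma~\ref{lem:flat} loses a constant in the exponent, so we use a
finer norm. For $z(t)=\int e^{\ii\omega t}d\nu(\omega)$ put
\begin{equation*}
\|z\|_W=\int W\,d|\nu|,\qquad
W(\omega)=(1+|\omega|)^2e^{D\sqrt{|\omega|/2}}.
\end{equation*}
When this norm is finite, we extend \eqref{flat} by
\begin{equation}
\alpha_z(x,t)=\int\sqrt{\ii\omega}\,\sinh(x\sqrt{\ii\omega})\,
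e^{\ii\omega t}d\nu(\omega). \label{fourier}
\end{equation}

\begin{lemma}\label{lem:W}
The norm $\|\cdot\|_W$ is submultiplicative and translation invariant. If
$\|z\|_W<\infty$, then $(z,\alpha_z,u_z)$ solves
\eqref{plant1}--\eqref{plant2}, and $|z|,|u_z|\le\|z\|_W$. Both $\alpha_z$ and
$u_z$ vanish on any open time interval on which $z$ is constant.
\end{lemma}

For large $L$ put $\ell=\log L$ and
\begin{align*}
\tau&=\frac{D^2}{4L}(1+\ell^{-1/4}), & w&=e^{-\ell^3},\\
k&=\lfloor(L/\ell^4)^{1/(n-1)}\rfloor, & N&=\lceil L/\ell^2\rceil.
\end{align*}
Let $\tau'=(1-w)\tau$ and $D'=D(1+1/\ell)$. Let
$\tilde g(t)=D'(4\pi t^3)^{-1/2}e^{-D'^2/(4t)}$ for $t>0$, and $\tilde g(t)=0$
otherwise. The envelope and the perturbation are
\begin{align*}
V(t)&=\frac{\tilde g(t+\tau')}{\tilde g(\tau')}
\Big(\frac{\sin(\pi t/\tau)}{\pi t/\tau}\Big)^N,\\
S(t)&=(\mathcal T_1,\mathcal T_k,\dots,\mathcal T_{k^{n-1}})
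\Big(\frac{\sin(t/\tau)}{\sin w}\Big),
\end{align*}
where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$.

\begin{lemma}\label{lem:pulse}
For large $L$ the following hold.

(a) $\|V\|_W\le e^{D^2/(4\tau)+O(L/\ell)}$ and $\|S\|_W\le e^{O(L/\ell)}$.

(b) If $|t|\le w\tau$, then $V(t)=1+O(wL)$. If $|t-i\tau|\le w\tau$ for an
integer $i\ge1$, then $|V(t)|(1+|S(t)|)\le w$.

(c) The curve $S([-w\tau,w\tau])$ lies in $[-1,1]^n$ and passes within
$2\pi\sqrt n/k$ of every point of that cube.
\end{lemma}

\subsection{Parameter estimator design}
An \emph{epoch of level} $L$ starts, at local time $0$, at rest at a point
$\hat\theta_0$ with $|\hat\theta_0-\theta^*|\le e^{-L}$. Put
$K=\lfloor\ell\rfloor$ and $r_j=e^{-L}(\ell/k)^j$. For $j=1,\dots,K$, define
the window $I_j=[(j-w)\tau,(j+w)\tau]$ and the pulse
\begin{equation*}
z_j(t)=V(t-j\tau)\big(\hat\theta_{j-1}-\hat\theta_0+r_{j-1}S(t-j\tau)\big).
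\end{equation*}
The estimate $\hat\theta_j$ is the value of $\hat\theta_0+\sum_{i\le j}z_i$ at
the first time at which $y$ attains its minimum over $I_j$. We apply $u=u_z$,
where
\begin{align*}
z&=(1-\Psi)\sum_{j=1}^Kz_j+\Psi\cdot(\hat\theta_K-\hat\theta_0),\\
\Psi(t)&=(\mathbf 1_{[0,1]}*\varphi_{\sqrt\ell\,\tau})(t-(K+1)\tau).
\end{align*}
The epoch ends at time $(K+1+\sqrt\ell)\tau$. The next one starts from
$\hat\theta_K$, with level
\begin{equation}
L^+=L+K\log(k/\ell). \label{next}
\end{equation}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:fast}
Let $n\ge2$, $\kappa\ge1$ and $R,U>0$, and let the plant start at rest at the
origin. Consider the continuous maps with $|\theta^*|\le R$ and
\begin{equation}
m|p-\theta^*|^2\le Q(p)-y^*\le\kappa m|p-\theta^*|^2 \label{growth}
\end{equation}
for all $p$ and some $m>0$. There is a deterministic controller, depending only
on $n,D,\kappa,R,U$ and measuring only $y$, for which $|u|\le U$, $\Theta$ is
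bounded, and
\begin{equation*}
|\theta(t)-\theta^*|\le\exp(-\exp(\exp(\lambda t)))
\end{equation*}
for every $\lambda<\lambda^*$ and all large $t$, uniformly over these maps.
\end{theorem}

\begin{proof}
In Steps 1--3 we consider one epoch whose level exceeds a threshold depending
only on $n,D,\kappa$.

\textbf{Step 1: Causality.}
The pulse $z_{j+1}$ vanishes until $I_j$ ends, and $\Psi$ vanishes until after
$I_K$. By Lemma~\ref{lem:W}, $u_z$ coincides with $u_{z_1+\dots+z_j}$ up to the
end of $I_j$. The input therefore uses $\hat\theta_j$ only once it is known.
Since $z=0$ near time $0$, we have $\alpha_z(\cdot,0)=0$, and so
$\theta=\hat\theta_0+z$ throughout the epoch. Since $z$ is constant just after
the final time, the epoch ends at rest at $\hat\theta_K$.

\textbf{Step 2: Contraction in each window.}
Assume that $|\hat\theta_i-\theta^*|\le r_i$ for $i<j$. Then
$|\hat\theta_i-\hat\theta_0|\le2r_0$ for these $i$. By
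Lemma~\ref{lem:pulse}(b), on $I_j$,
\begin{equation*}
\theta(t)=\hat\theta_{j-1}+r_{j-1}S(t-j\tau)+O(r_0wL).
\end{equation*}
The last term is at most $r_{j-1}/k$, because
$r_{j-1}/k\ge r_0k^{-K}\ge r_0e^{-\ell^2}$. By Lemma~\ref{lem:pulse}(c),
$\theta$ comes within $(2\pi\sqrt n+1)r_{j-1}/k$ of $\theta^*$ on $I_j$. Then
\eqref{growth} gives
\begin{equation*}
|\hat\theta_j-\theta^*|\le\sqrt\kappa\,(2\pi\sqrt n+1)r_{j-1}/k\le r_j.
\end{equation*}
By induction, $|\hat\theta_K-\theta^*|\le r_K=e^{-L^+}$.

\textbf{Step 3: Size of the input and of the excursions.}
Lemma~\ref{lem:flat}(c) gives $\|\Psi\|_W\le e^{O(L/\sqrt\ell)}$. Together with
Lemmas~\ref{lem:W} and~\ref{lem:pulse}(a), this yields
\begin{equation*}
\|z\|_W\le\exp\Big(-L+\frac{L}{1+\ell^{-1/4}}
+O\Big(\frac L{\sqrt\ell}\Big)\Big)\le e^{-\sqrt L}.
\end{equation*}
Throughout the epoch, including between the windows, we therefore have
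\begin{equation}
|u|\le e^{-\sqrt L},\qquad|\theta-\theta^*|\le2e^{-\sqrt L}. \label{epoch}
\end{equation}

\textbf{Step 4: Convergence rate.}
Fix a first level above the threshold, with $e^{-\sqrt L}\le U$. To obtain the
first estimate, visit a finite $e^{-L}/\sqrt\kappa$-net of the ball of radius
$R$ and go to its best point. By \eqref{move}, splitting the path into short
moves of unit duration keeps $|u|\le U$. This takes a time that can be fixed
independently of $Q$. Then run the epochs in succession.

An epoch lasts $(1+o(1))KD^2/(4L)$. By \eqref{next},
$L^+-L=(1+o(1))K\ell/(n-1)$, so the levels tend to infinity and
\begin{equation*}
\log\log L^+-\log\log L=(1+o(1))\frac{K}{(n-1)L}.
\end{equation*}
This increment tends to zero, and its ratio to the duration tends to
$\lambda^*$. The level in use at time $t$ thus satisfies
$\log\log L=(\lambda^*+o(1))t$, and it does not depend on $Q$. The error bound
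follows from \eqref{epoch}, and $\Theta$ is bounded by the remark after
Lemma~\ref{lem:kernel}.
\end{proof}

For any $\kappa>1$ and $R>0$, take $\Lambda(L)=1+\log\log(e+L)$ and a small
$\varepsilon$ in Theorem~\ref{thm:lower}. The maps of $\mathcal K$ are then
strongly convex, of class $C^2$, and covered by Theorem~\ref{thm:fast}. Hence
$\lambda^*$ cannot be improved.

\section{Conclusion}
The bound $\pi^2/(4D^2)$ on the rate in \cite{source} belongs to that design
and not to the problem. With two or more inputs and a plant starting at rest,
exact seeking through diffusion in prescribed time is possible precisely under
the smoothness condition \eqref{crit}. Strong convexity and a bounded
continuous Hessian fall just short of it, and allow triple exponential
convergence with the optimal exponent $4/((n-1)D^2)$. These are limits of the
exact model. Our designs use readings of unlimited precision, and we prove
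convergence, not Lyapunov stability or robustness. The corresponding limits
under measurement noise or an uncertain $D$ are not addressed here.

\section*{APPENDIX}

\subsection{Proof of Lemma \ref{lem:flat}}
(a) For $0\le x\le D$, the $m$th term of \eqref{flat}, and of each of its
termwise derivatives, is at most $[z-p](t)$ times $4^{-m}$ times a polynomial
in $m$. We may therefore differentiate term by term, which gives the equations
and the bound.

(b) The product bound follows from Leibniz's rule and
$\binom mj\le\binom{2m}{2j}$. Next,
$[e^{\ii\omega t}]=\cosh(2D\sqrt{|\omega|})$. The last bound follows from
$|z^{(m)}(t)|\le h\,m!/\rho^m$ and $(m!)^2\le(2m)!$.

(c) We use the classical infinite convolution \cite{ingham}. Let $c=18eD^2$,
$N=\lceil2c/\tau\rceil$ and $a_j=c/\max\{j,N\}^2$ for $j\ge1$. Then
$\sum a_j\le2c/N\le\tau$. Let $\varphi_\tau$ be the density of a sum of
independent variables, uniform on the intervals $[0,a_j]$. Put
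$k=\lfloor3D\sqrt{|\omega|}\rfloor$. If $k\ge N$, its Fourier transform
satisfies
\begin{equation*}
|\hat\varphi_\tau(\omega)|\le\prod_{j\le k}\frac2{a_j|\omega|}
\le\Big(\frac{2k^2}{c|\omega|}\Big)^k\le e^{-k}.
\end{equation*}
If $k<N$, then $|\hat\varphi_\tau|\le1\le e^{N-k}$. In both cases
$|\hat\varphi_\tau|\le e^{N+1-3D\sqrt{|\omega|}}$. Fourier inversion gives
\begin{equation*}
[\psi_\tau]\le1+C\int e^{2D\sqrt{|\omega|}}|\hat\varphi_\tau|\,d\omega
\le e^{C/\tau}.
\end{equation*}
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:newton}}
The difference formulas are exact for quadratics. The readings differ from the
quadratic Taylor polynomial of $Q$ at $p$ by $O(h^2(\varpi(h)+w))$. Hence
\begin{align*}
G&=\nabla Q(p)+O(h(\varpi(h)+w)),\\
\hat H&=\nabla^2Q(p)+O(\varpi(h)+w).
\end{align*}
In particular $\hat H$ is positive definite, with bounded inverse. Also
$\nabla Q(p)=\nabla^2Q(p)(p-\theta^*)+O(E\varpi(E))$. Substituting these
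estimates in $p+d-\theta^*=\hat H^{-1}(\hat H(p-\theta^*)-G)$ proves the lemma.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:kernel}}
We have $\cosh(D\sqrt s)=\prod_j(1+s/\mu_j)$. Thus $g$ is the density of a sum
of independent exponential variables with rates $\mu_j$, and its mean
$\sum1/\mu_j$ is finite. For $s>0$,
\begin{equation*}
\int_0^\tau g\le\frac{e^{s\tau}}{\cosh(D\sqrt s)}\le2e^{s\tau-D\sqrt s},
\end{equation*}
and we take $s=D^2/(4\tau^2)$. The distributional derivative of the $j$th
exponential density is a measure of total variation $2\mu_j\le Bj^2$.
Differentiating each of the first $k$ convolution factors once gives the second
bound, and with it the smoothness of $g$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:W}}
Products correspond to convolutions of measures, and
$W(\omega+\omega')\le W(\omega)W(\omega')$. Translations leave $|\nu|$
unchanged. For $0\le x\le D$, both $|\sinh(x\sqrt{\ii\omega})|$ and
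$|\cosh(x\sqrt{\ii\omega})|$ are at most $e^{D\sqrt{|\omega|/2}}$. So
\eqref{fourier} may be differentiated under the integral, once in $t$ or twice
in $x$. This gives the equations and the bounds.

Let $z$ be constant near $t$. For small $\epsilon$, so is
$z*\varphi_\epsilon$. By Lemma~\ref{lem:flat}(c), the Fourier measure of
$z*\varphi_\epsilon$ integrates $e^{2D\sqrt{|\omega|}}$. We may therefore
expand the $\sinh$ in \eqref{fourier}, which gives the series \eqref{flat}.
Hence $\alpha_z*\varphi_\epsilon=\alpha_{z*\varphi_\epsilon}$ vanishes at time
$t$. Letting $\epsilon\to0$ gives $\alpha_z(\cdot,t)=0$.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:pulse}}
(a) The Fourier transform of $\tilde g$ is $e^{-D'\sqrt{\ii\omega}}$, so
\begin{equation*}
\|\tilde g\|_W=\frac1{2\pi}\int(1+|\omega|)^2
e^{-(D/\ell)\sqrt{|\omega|/2}}d\omega=O(\ell^6).
\end{equation*}
Also $1/\tilde g(\tau')\le e^{D^2/(4\tau)+O(L/\ell)}$. The second factor of $V$
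is the transform of a probability measure on $|\omega|\le\pi N/\tau$, so its
norm is at most $W(\pi N/\tau)=e^{O(L/\ell)}$.

By the Chebyshev recurrence, the moduli of the coefficients of $\mathcal T_m$
sum to at most $3^m$. With $m=k^{n-1}\le L/\ell^4$ we get
\begin{equation*}
\|S\|_W\le n(3/\sin w)^mW(m/\tau)=e^{O(L/\ell)}.
\end{equation*}

(b) On $[\tau/2,\tau]$ we have $\tilde g'/\tilde g=O(\tau^{-2})$. For
$|t|\le w\tau$, the two factors of $V$ are therefore $1+O(wL)$ and
$1+O(Nw^2)$. Now let $|t-i\tau|\le w\tau$ with $i\ge1$. The first factor is
$O(e^L)$, the second has modulus at most $(2w)^N\le e^{-L\ell/2}$, and
$|S|\le\|S\|_W\le e^L$. Since $Ce^{2L-L\ell/2}\le w$ for large $L$, the claim
follows.

(c) The curve is
$\{(\cos\phi,\cos k\phi,\dots,\cos k^{n-1}\phi):\phi\in\R\}$. Given a target
$(\cos\phi_1,\dots,\cos\phi_n)$, start from $\phi=\phi_1$. For
$i=2,\dots,n$, change $\phi$ by at most $\pi/k^{i-1}$ so that
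$k^{i-1}\phi\equiv\phi_i$ modulo $2\pi$. The later changes alter
$k^{i-1}\phi$ by at most $\pi/(k-1)\le2\pi/k$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{berry}
M.~V. Berry. Faster than Fourier. In {\em Quantum Coherence and Reality},
pages 55--65. World Scientific, 1994.

\bibitem{coron}
J.-M. Coron and H.-M. Nguyen. Null controllability and finite time
stabilization for the heat equations with variable coefficients in space in one
dimension via backstepping approach. {\em Arch. Ration. Mech. Anal.},
225:993--1023, 2017.

\bibitem{espitia}
N.~Espitia, J.~I. Poveda, and M.~Krstic. Prescribed-time Newton extremum
seeking using delays and time-periodic gains. arXiv:2502.05464, 2025.

\bibitem{feiling}
J.~Feiling, S.~Koga, M.~Krsti\'c, and T.~R. Oliveira. Gradient extremum seeking
for static maps with actuation dynamics governed by diffusion PDEs.
{\em Automatica}, 95:197--206, 2018.

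\bibitem{guay}
M.~Guay and D.~Dochain. Dual-mode extremum seeking for diffusion systems with
boundary-cost feedback. arXiv:2611.06591, 2026.

\bibitem{ingham}
A.~E. Ingham. A note on Fourier transforms. {\em J. London Math. Soc.},
9:29--32, 1934.

\bibitem{jbara}
A.~Jbara, E.~Fridman, and X.~Yang. Extremum seeking of static maps in the
presence of unknown large time-varying delays. arXiv:2604.04754, 2026.

\bibitem{laroche}
B.~Laroche, P.~Martin, and P.~Rouchon. Motion planning for the heat equation.
{\em Int. J. Robust Nonlinear Control}, 10:629--643, 2000.

\bibitem{lr}
G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur.
{\em Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem{martin}
P.~Martin, L.~Rosier, and P.~Rouchon. Null controllability of the heat equation
using flatness. {\em Automatica}, 50:3067--3076, 2014.

\bibitem{miller}
L.~Miller. Geometric bounds on the growth rate of null-controllability cost for
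the heat equation in small time. {\em J. Differential Equations},
204:202--226, 2004.

\bibitem{ny}
A.~S. Nemirovsky and D.~B. Yudin. {\em Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.

\bibitem{survey}
T.~R. Oliveira. Extremum seeking control: Three revolutions and the road ahead.
arXiv:2609.00484, 2026.

\bibitem{book}
T.~R. Oliveira and M.~Krstic. {\em Extremum Seeking Through Delays and PDEs}.
SIAM, 2022.

\bibitem{poveda}
J.~I. Poveda and M.~Krsti\'c. Nonsmooth extremum seeking control with
user-prescribed fixed-time convergence. {\em IEEE Trans. Automat. Control},
66:6156--6163, 2021.

\bibitem{teel}
A.~R. Teel and D.~Popovi\'c. Solving smooth and nonsmooth multivariable
extremum seeking problems by the methods of nonlinear programming. In
{\em Proc. American Control Conference}, pages 2394--2399, 2001.

\bibitem{upt}
C.~T. Yilmaz, M.~Diagne, and M.~Krstic. Exponential and prescribed-time
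extremum seeking with unbiased convergence. arXiv:2401.00300, 2023.

\bibitem{source}
C.~T. Yilmaz, M.~Diagne, and M.~Krstic. Unbiased extremum seeking for PDEs.
arXiv:2403.16462, 2024.

\bibitem{chirp}
C.~T. Yilmaz and M.~Krstic. Prescribed-time extremum seeking for delays and
PDEs using chirpy probing. {\em IEEE Trans. Automat. Control}, 69:7710--7725,
2024.

\end{thebibliography}
\end{document}
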